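# Begin, After, and Later, Column by Column: a Short Proof of EXPSPACE-Completeness over Strongly Discrete Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval temporal logic $AB\bar B\bar L$ is the fragment of Halpern and Shoham's logic HS with modalities for the relations *meets*, *begins*, *begun by*, and *before*. Bresolin, Sala, and Sciavicco showed that its satisfiability problem over strongly discrete linear orders is EXPSPACE-complete. Their argument combines model contraction, finite generators of infinite models, and a dedicated algorithm. We give a short proof that needs none of these. Once a few letters are attached to the time points, the intervals with a given left endpoint can be labeled independently of all the others, and the existence of such a labeling can be expressed in linear temporal logic (LTL). The result is an exponential translation into LTL that preserves satisfiability over each strongly discrete order. It covers finite orders, the naturals, the negative integers, and the integers at once. A proof of the lower bound is included.

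## 1 Introduction

Interval temporal logics evaluate formulas over pairs of time points. The reference formalism is Halpern and Shoham's HS [8], which has a modality for each of Allen's relations [1] other than equality. HS is undecidable over the usual classes of orders, and much work has gone into finding its decidable fragments. Montanari, Puppis, Sala, and Sciavicco proved that $AB\bar B$ is EXPSPACE-complete over the naturals [11]. Adding $\bar A$ preserves decidability over finite orders, but not over the naturals or the integers [10]. Bresolin, Sala, and Sciavicco showed that the weaker past modality $\bar L$ can be added at no cost: $AB\bar B\bar L$ is EXPSPACE-complete over strongly discrete linear orders [6]. Their theorem was later extended to other classes of orders [5]. It is also part of the classification of HS fragments over strongly discrete orders [4], where $AB\bar B\bar L$ is a maximal decidable fragment.

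The proof in [6] draws a model as a triangular grid and works on its *rows*, the sets of intervals with a common right endpoint. It removes the region between two compatible rows while protecting the witnesses of $\bar L$-requests. For infinite models it introduces finite generators, unfolds them, and contracts them under a second notion of compatibility. Finally, an algorithm guesses rows together with multiplicities.

In this paper we prove the same theorem by working on *columns*, the sets of intervals with a common left endpoint. The upper bound comes from two lemmas.

- Four letters per subformula, attached to time points, carry all the information that columns exchange. Each column then only has to satisfy a formula whose temporal operators are "sometime in the future" and "sometime in the past" (Lemma 4).
- The automaton of such a formula has no cycles other than loops. Hence "a suitable column starts here" is an LTL property of exponential size (Lemma 5).

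It remains to test one LTL formula for satisfiability, which takes space polynomial in its size. No model is contracted or unfolded, and no two rows are compared. The only results we use without proof are Savitch's theorem [13] and the hardness of corridor tiling [16].

Several ingredients come from earlier work. Reading $B\bar B$ as a point-based logic of future and past is a known device [7], which does not by itself extend to $A$ (see [11]). Choosing witnesses that end as early as possible comes from [6]. The graph of atoms in Section 2.2 is the standard one for LTL [15, 17]. The link between unary temporal logic and partially ordered automata is classical [14], and the recursion in Lemma 5 adapts the translation of very weak automata into LTL due to Rohde [12] and to Löding and Thomas [9]. The lower bound follows the idea of [11]. HS has also been related to LTL [2], and $AB\bar B$ has been decided through hybrid logic and automata [3]. Both works assume *homogeneity*, under which the labels of the points determine those of the intervals. Here interval labels are arbitrary. Our contribution is the decomposition into independent columns, including the treatment of $\bar L$, and the elimination of the interval labels that it allows.

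Section 2 introduces the two logics and recalls the basic facts on LTL. Section 3 gives the translation, Section 4 derives the complexity bounds, and Section 5 concludes.

## 2 The temporal logics $AB\bar B\bar L$ and LTL

### 2.1 Syntax and semantics

A linear order is *strongly discrete* if any two of its points have finitely many points between them. We identify such an order with a nonempty set $O$ of consecutive integers. Up to isomorphism, $O$ is finite or is one of $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$. All orders below are strongly discrete.

An *interval* is a pair $[x,y]$ with $x<y$ in $O$. An *interval structure* $\mathcal S=(O,\sigma)$ assigns an arbitrary set $\sigma([x,y])$ of letters to each interval. Formulas of $AB\bar B\bar L$ are built from letters with $\neg$, $\vee$, and four modalities. A letter $p$ holds on $[x,y]$ if $p\in\sigma([x,y])$, and:

- $\langle A\rangle\psi$ holds on $[x,y]$ if $\psi$ holds on some $[y,z]$;
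- $\langle B\rangle\psi$ holds on $[x,y]$ if $\psi$ holds on some $[x,z]$ with $z<y$;
- $\langle\bar B\rangle\psi$ holds on $[x,y]$ if $\psi$ holds on some $[x,z]$ with $z>y$;
- $\langle\bar L\rangle\psi$ holds on $[x,y]$ if $\psi$ holds on some $[x',y']$ with $y'<x$.

We write $[R]\psi$ for $\neg\langle R\rangle\neg\psi$, and we call an interval on which $\psi$ holds a *$\psi$-interval*. A formula $\varphi$ is *satisfiable over $O$* if some structure on $O$ has a $\varphi$-interval.

A *word* on $O$ over a set $Q$ of letters is a map $w:O\to 2^Q$. Formulas of LTL are built from letters and $\top$ with $\neg$, $\vee$, and the *strict* operators until and since. Thus $w,z\models\alpha\,\mathsf U\,\beta$ if $\beta$ holds at some $z'>z$ and $\alpha$ holds at all points strictly between $z$ and $z'$. The operator $\mathsf S$ is the mirror image of $\mathsf U$. We put
$$\mathsf F\beta=\top\,\mathsf U\,\beta,\qquad \mathsf P\beta=\top\,\mathsf S\,\beta,\qquad \mathsf G\beta=\neg\mathsf F\neg\beta,\qquad \mathsf H\beta=\neg\mathsf P\neg\beta .$$
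A formula is *unary* if it uses $\mathsf U$ and $\mathsf S$ only through $\mathsf F$ and $\mathsf P$. It is *satisfiable over $O$* if it holds at some point of some word on $O$.

In both logics, formulas are stored with equal subformulas shared, and $|\xi|$ is the number of distinct subformulas of $\xi$.

### 2.2 Atoms, types, and walks

This subsection is standard; we include the proofs to cover all four kinds of orders. Fix an LTL formula $\xi$. An *atom* is a set $T$ of subformulas of $\xi$ that respects the truth tables of $\top$, $\neg$, and $\vee$. The *type* of a point in a word is the atom of the subformulas that hold there. An atom $T$ *matches* a word $w$ over $Q$ at $z$ if $T$ and $w(z)$ agree on the letters of $Q$ that occur in $\xi$.

The *graph of $\xi$* has as vertices all sets of $\mathsf U$- and $\mathsf S$-subformulas of $\xi$. Each atom $T$ is an edge from $\mathit{in}(T)$ to $\mathit{out}(T)$, where
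$$
\begin{aligned}
\mathit{in}(T)&=\{\alpha\,\mathsf S\,\beta : \alpha\,\mathsf S\,\beta\in T\}\ \cup\ \{\alpha\,\mathsf U\,\beta:\ \beta\in T\text{ or }\{\alpha,\alpha\,\mathsf U\,\beta\}\subseteq T\},\\
\mathit{out}(T)&=\{\alpha\,\mathsf U\,\beta : \alpha\,\mathsf U\,\beta\in T\}\ \cup\ \{\alpha\,\mathsf S\,\beta:\ \beta\in T\text{ or }\{\alpha,\alpha\,\mathsf S\,\beta\}\subseteq T\}.
\end{aligned}
$$
There are at most $2^{|\xi|}$ vertices and at most $2^{|\xi|}$ edges. A *walk* is a sequence of edges $T_z$, indexed by consecutive integers, with $\mathit{out}(T_z)=\mathit{in}(T_{z+1})$. A single vertex counts as a walk with no edges.

**Definition 1.** A walk is *right-fulfilling* if either

1. it has a last vertex, and this vertex contains no $\mathsf U$-formula, or
2. it is infinite to the right and, for each subformula $\alpha\,\mathsf U\,\beta$, it has arbitrarily late edges that contain $\beta$ or omit $\alpha\,\mathsf U\,\beta$.

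*Left-fulfilling* is the mirror notion, with $\mathsf S$ in place of $\mathsf U$. A walk is *fulfilling* if it is both.

**Lemma 2.** *Let $w$ be a word on $O$ over a set that includes the letters of $\xi$. The types of $w$ form a fulfilling walk. This is the only fulfilling walk indexed by $O$ that matches $w$ at every point.*

*Proof.* The $\mathsf U$-part of the equation $\mathit{out}(T_z)=\mathit{in}(T_{z+1})$ reads
$$\alpha\,\mathsf U\,\beta\in T_z\iff \beta\in T_{z+1}\ \text{ or }\ \{\alpha,\alpha\,\mathsf U\,\beta\}\subseteq T_{z+1}.\tag{1}$$
Types satisfy (1). They also form a right-fulfilling walk, because every point where $\alpha\,\mathsf U\,\beta$ holds is followed by one where $\beta$ holds. The argument for $\mathsf S$ is symmetric.

Conversely, take a fulfilling walk that matches $w$. We show by induction that a subformula belongs to $T_z$ iff it holds at $z$. By symmetry, only $\alpha\,\mathsf U\,\beta$ needs an argument. If it holds at $z$, applying (1) backwards from its witness gives $\alpha\,\mathsf U\,\beta\in T_z$. If $\alpha\,\mathsf U\,\beta\in T_z$, then (1) keeps $\alpha$ and $\alpha\,\mathsf U\,\beta$ in all later atoms until one contains $\beta$. Some later atom does contain $\beta$, since the walk is right-fulfilling. ∎

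**Proposition 3.** *LTL satisfiability is in PSPACE over the class of finite orders and over each of $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$.*

*Proof.* By Lemma 2, we must find an edge $T$ containing $\xi$, a right-fulfilling walk from $\mathit{out}(T)$, and a left-fulfilling walk into $\mathit{in}(T)$. The class of orders prescribes whether each of the two walks is finite or infinite.

A finite right-fulfilling walk exists iff $\mathit{out}(T)$ reaches a vertex with no $\mathsf U$-formula. An infinite one visits some vertex infinitely often. Hence it exists iff $\mathit{out}(T)$ reaches a nonempty closed walk that has, for each $\alpha\,\mathsf U\,\beta$, an edge containing $\beta$ or omitting $\alpha\,\mathsf U\,\beta$. The left side is symmetric.

These walks can be guessed edge by edge, storing a constant number of sets of subformulas. Savitch's theorem, NPSPACE $=$ PSPACE [13], concludes the proof. ∎

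## 3 Reducing the satisfiability problem for $AB\bar B\bar L$ to LTL

Let $Q$ and $\mathit{Prop}$ be disjoint finite sets of letters, and let $w$ be a word on $O$ over $Q$. A *column of $w$ at $x$* is a word $c$ on $\{y\in O:y\ge x\}$ over $Q\cup\mathit{Prop}$ such that $c(y)\cap Q=w(y)$ for all $y\geq x$. A position $y>x$ of the column stands for the interval $[x,y]$. Past operators evaluated in $c$ see nothing before $x$.

We first restate satisfiability as the existence of a word with a suitable column at every point. We then express that condition in LTL.

### 3.1 A decomposition into columns

Fix an $AB\bar B\bar L$-formula $\varphi$, and let $\mathit{Prop}$ be the set of its letters. The set $Q$ has four new letters $a_\psi,\ell_\psi,s_\psi,t_\psi$ for each subformula $\psi$ of $\varphi$. The intended meaning of the first two is:
$$
\begin{aligned}
a_\psi\in w(z)&\iff\text{some $\psi$-interval begins at } z,\\
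\ell_\psi\in w(z)&\iff\text{some $\psi$-interval ends strictly before } z.
\end{aligned}\tag{2}
$$
The letters $s_\psi$ and $t_\psi$ will mark the left and right endpoints of selected $\psi$-intervals.

We translate each subformula $\psi$ into a unary formula $\psi^*$, to be read in a column. The translation fixes letters, commutes with $\neg$ and $\vee$, and sets
$$
\begin{aligned}
(\langle\bar B\rangle\psi)^*&=\mathsf F\psi^*, &\qquad (\langle A\rangle\psi)^*&=a_\psi,\\
(\langle B\rangle\psi)^*&=\mathsf P(\psi^*\wedge\mathsf P\top), & (\langle\bar L\rangle\psi)^*&=\mathsf P(\ell_\psi\wedge\neg\mathsf P\top).
\end{aligned}
$$
Note that, in a column at $x$, the formula $\mathsf P\top$ fails exactly at $x$.

Let $\theta$ be the conjunction, over all subformulas $\psi$ of $\varphi$, of

- **(C1)** $\ a_\psi\leftrightarrow\mathsf F\psi^*$,
- **(C2)** $\ \mathsf G(\psi^*\to\mathsf G\,\ell_\psi)$,
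- **(C3)** $\ s_\psi\to\mathsf F(\psi^*\wedge\mathsf H\neg t_\psi)$.

Let $\gamma$ be the conjunction, over the same $\psi$, of

- **(C4)** $\ \ell_\psi\to\mathsf P(t_\psi\wedge\mathsf P s_\psi)$.

Both formulas are unary and have size $O(|\varphi|)$. Condition (C3) says that a column marked by $s_\psi$ must realize $\psi$ no later than the next $t_\psi$. This deadline matters over $\mathbb Z$, where $\psi$-intervals may begin arbitrarily early without ending arbitrarily early.

**Lemma 4.** *The formula $\varphi$ is satisfiable over $O$ iff there is a word $w$ on $O$ over $Q$ such that*

1. *$a_\varphi$ holds at some point of $w$;*
2. *$\gamma$ holds at every point of $w$;*
3. *for every $x\in O$, there is a column $c_x$ of $w$ at $x$ with $c_x,x\models\theta$.*

*Proof.* In both directions we have a structure $\mathcal S=(O,\sigma)$, a word $w$, and columns $c_x$, related by
$$\sigma([x,y])=c_x(y)\cap\mathit{Prop}\qquad\text{for all }x<y.\tag{3}$$
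In this situation, if (2) holds for all proper subformulas of $\psi$, then
$$\mathcal S,[x,y]\models\psi\iff c_x,y\models\psi^*\qquad\text{for all }x<y.\tag{4}$$
This follows by induction on $\psi$. Letters are covered by (3). The modalities $\langle B\rangle$ and $\langle\bar B\rangle$ move $y$ among the positions of $c_x$ other than $x$. The cases of $\langle A\rangle$ and $\langle\bar L\rangle$ are (2) at $z=y$ and at $z=x$, respectively.

($\Rightarrow$) Let $\mathcal S$ have a $\varphi$-interval. We may assume that it uses only letters in $\mathit{Prop}$. Place the letters $a_\psi$ and $\ell_\psi$ according to (2).

For each $\psi$, choose a family $W_\psi$ of $\psi$-intervals, no two of which share a point, such that every $\psi$-interval ends no earlier than some member of $W_\psi$. If there are no $\psi$-intervals, take the empty family. If some $\psi$-interval has the least right endpoint, take it alone. Otherwise the right endpoints are unbounded below, and we take an infinite sequence of $\psi$-intervals, each ending before the previous one begins.

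Place $s_\psi$ at the left endpoints and $t_\psi$ at the right endpoints of the members of $W_\psi$. This defines $w$. Define the columns by (3) and $c_x(x)=w(x)$. Then (4) holds for all subformulas, and condition 1, (C1), and (C2) follow from (2) and (4).

For (C3), if $s_\psi$ holds at $x$, then some $[x,y]$ belongs to $W_\psi$. So $c_x,y\models\psi^*$, and by disjointness none of $x,\dots,y-1$ carries $t_\psi$. For (C4), if $\ell_\psi$ holds at $z$, then some $\psi$-interval ends before $z$, and hence so does some member of $W_\psi$.

($\Leftarrow$) Given $w$ and the columns, define $\sigma$ by (3). We prove (2) by induction on $\psi$. By the induction hypothesis, (4) holds for $\psi$. The first line of (2) is then (C1).

For the second line, suppose that $[x,y]$ is a $\psi$-interval and $y<z$. Then (C2), read in $c_x$, gives $\ell_\psi\in w(z)$. Conversely, suppose that $\ell_\psi\in w(z)$. By (C4), there are $x<y<z$ with $s_\psi\in w(x)$ and $t_\psi\in w(y)$. By (C3), there is a $\psi$-interval $[x,y']$ such that none of $x,\dots,y'-1$ carries $t_\psi$. Hence $y'\le y<z$, as required.

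Finally, condition 1 and (2) give a $\varphi$-interval. ∎

### 3.2 An elimination lemma for unary formulas

Condition 3 of Lemma 4 chooses the letters of $\mathit{Prop}$ afresh for each $x$. The next lemma removes this quantification.

**Lemma 5.** *Given a unary formula $\theta$ over $Q\cup\mathit{Prop}$, one can compute in time $2^{O(|\theta|)}$ an LTL formula $\theta^\exists$ over $Q$ such that, for every word $w$ over $Q$ and every point $x$,*
$$w,x\models\theta^\exists\iff c,x\models\theta\ \text{ for some column $c$ of $w$ at $x$.}$$

*Proof.* Consider the graph of $\theta$. Since $\theta$ is unary, passing from $\mathit{in}(T)$ to $\mathit{out}(T)$ can only remove $\mathsf F$-formulas and add $\mathsf P$-formulas. Thus a walk never returns to a vertex that it has left.

For an atom $T$, let $\widehat T$ be the conjunction of literals over $Q$ that holds exactly at the points where $T$ matches $w$. For a vertex $R$, let $\lambda_R$ be the disjunction of $\widehat T$ over all loops $T$ at $R$. Let $\lambda_{R,\beta}$ be the same disjunction restricted to the loops that contain $\beta$. Empty disjunctions are false and empty conjunctions are true. Define
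$$
\chi_R=\Bigl(\lambda_R\ \mathsf U\bigvee_{T:\ \mathit{in}(T)=R\neq \mathit{out}(T)}\bigl(\widehat T\wedge\chi_{\mathit{out}(T)}\bigr)\Bigr)\ \vee\ \Bigl(\mathsf G\lambda_R\wedge\bigwedge_{\mathsf F\beta\in R}\bigl(\mathsf F\lambda_{R,\beta}\wedge\mathsf G\mathsf F\lambda_{R,\beta}\bigr)\Bigr).
$$
The recursion is well founded because the graph is acyclic apart from its loops. We prove by induction along it that

> $w,y\models\chi_R$ iff some right-fulfilling walk from $R$, indexed by the points after $y$, matches $w$ at each of those points.

A walk that leaves $R$ consists of finitely many loops, an edge $T$ leaving $R$, and a walk from $\mathit{out}(T)$. It is right-fulfilling iff this last part is. By the induction hypothesis, the first disjunct of $\chi_R$ says exactly that a matching, right-fulfilling walk of this kind exists.

Now consider walks that stay at $R$. A matching one exists iff $\mathsf G\lambda_R$ holds. There are two cases for fulfillment.

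- *The word has a last point.* The walk is right-fulfilling iff $R$ contains no $\mathsf F$-formula. The second disjunct requires just this, because $\mathsf F\alpha\wedge\mathsf G\mathsf F\alpha$ is false throughout such a word.
- *The word has no last point.* A loop at $R$ contains $\mathsf F\beta$ iff $R$ does. So the walk is right-fulfilling iff, for each $\mathsf F\beta\in R$, infinitely many of its loops contain $\beta$. This requires each such $\lambda_{R,\beta}$ to hold infinitely often, as the second disjunct states. The requirement is also sufficient. Go through the formulas $\mathsf F\beta\in R$ cyclically. For each one, move to the next point where $\lambda_{R,\beta}$ holds and choose there a matching loop that contains $\beta$. At all other points, choose any matching loop.

This proves the claim.

By Lemma 2, a column at $x$ satisfying $\theta$ at $x$ exists iff some fulfilling walk $(T_y)_{y\ge x}$ matches $w$ and has $\theta\in T_x$. In one direction, take the types of the column. In the other, read the letters of $\mathit{Prop}$ off the atoms. Such a walk is left-fulfilling iff $T_x$ contains no $\mathsf P$-formula. We can therefore take
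$$\theta^\exists=\bigvee\bigl\{\,\widehat T\wedge\chi_{\mathit{out}(T)}\ :\ \theta\in T\text{ and $T$ contains no $\mathsf P$-formula}\,\bigr\}.$$
The graph has at most $2^{|\theta|}$ vertices and as many edges at most, and each $\chi_R$ is built once and shared. This gives the time bound. ∎

**Theorem 6.** *Given an $AB\bar B\bar L$-formula $\varphi$, one can compute in time $2^{O(|\varphi|)}$ an LTL formula $\xi_\varphi$ such that, for every strongly discrete order $O$, $\varphi$ is satisfiable over $O$ iff $\xi_\varphi$ is.*

*Proof.* Let $\theta$ and $\gamma$ be as in Section 3.1, and put $\delta=\gamma\wedge\theta^\exists$. By Lemma 5, the formula
$$\xi_\varphi=a_\varphi\wedge\mathsf H\delta\wedge\delta\wedge\mathsf G\delta$$
holds somewhere in a word iff that word meets the three conditions of Lemma 4. ∎

## 4 Complexity bounds for the satisfiability problem

The upper bound is immediate from Theorem 6 and Proposition 3. For the lower bound we use the *exponential-corridor tiling problem*, which is EXPSPACE-complete [16]. An instance consists of a finite set $D$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$, tiles $d_0,d_1\in D$, and a number $n\ge1$ in unary. A solution, listed row by row, is a map $f:\{0,\dots,N\}\to D$ such that:

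- $2^n$ divides $N+1$, $f(0)=d_0$, and $f(N)=d_1$;
- $(f(z),f(z+1))\in\mathit{Hor}$ whenever $z<N$ and $2^n$ does not divide $z+1$;
- $(f(z),f(z+2^n))\in\mathit{Ver}$ whenever $z+2^n\le N$.

**Lemma 7.** *From a tiling instance one can compute in polynomial time an $AB\bar B$-formula $\tau$ with the following properties. If $\tau$ is satisfiable over some strongly discrete order, then the instance has a solution. If the instance has a solution, then $\tau$ is satisfiable over every strongly discrete order with sufficiently many points.*

*Proof.* We use the tiles, bits $b_0,\dots,b_{n-1}$, and one more symbol $e$ as letters. A point *carries* a letter $q$ if some $q$-interval begins there. The formulas
$$q^{l}=q\vee\langle B\rangle q\vee\langle\bar B\rangle q\qquad\text{and}\qquad q^{r}=\langle A\rangle q$$
say that the left and the right endpoint, respectively, carry $q$. Put
$$
\Box\psi=\psi\wedge[B]\psi\wedge[B][A](e^r\to\psi),\qquad
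\mathit{eq}=\bigwedge_{i<n}(b_i^l\leftrightarrow b_i^r),\qquad
\mathit{pair}_X=\bigvee_{(d,d')\in X}(d^{\,l}\wedge d'^{\,r}).
$$
With $\oplus$ denoting exclusive or, $\tau$ is the conjunction of

- **(T1)** $\ e^r\wedge[B]e^r\wedge d_0^{\,l}\wedge d_1^{\,r}\wedge\bigwedge_i(\neg b_i^l\wedge b_i^r)$;
- **(T2)** $\ \Box\,($exactly one $d^{\,l}$ and exactly one $d^{\,r}$ hold, for $d\in D)$;
- **(T3)** $\ \Box\bigl([B]\bot\to\bigwedge_i\bigl(b_i^r\leftrightarrow(b_i^l\oplus\bigwedge_{j<i}b_j^l)\bigr)\bigr)$;
- **(T4)** $\ \Box\bigl(([B]\bot\wedge\bigvee_i b_i^r)\to\mathit{pair}_{\mathit{Hor}}\bigr)$;
- **(T5)** $\ \Box\bigl((\mathit{eq}\wedge[B]\neg\mathit{eq})\to\mathit{pair}_{\mathit{Ver}}\bigr)$.

Suppose that $\tau$ holds on an interval, which after a shift is $[0,N]$. By (T1), the points $1,\dots,N$ carry $e$. So $\Box\psi$ forces $\psi$ on every $[x,y]$ with $0\le x<y\le N$. By (T2), each point $z$ of $[0,N]$ carries a unique tile $f(z)$.

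The formula $[B]\bot$ identifies the intervals $[z,z+1]$. Hence, by (T1) and (T3), the bits carried by $z$ encode $z\bmod 2^n$, and $2^n$ divides $N+1$. Within $[0,N]$, the formula $\mathit{eq}\wedge[B]\neg\mathit{eq}$ therefore holds exactly on the intervals $[z,z+2^n]$. Now (T1), (T4), and (T5) say that $f$ is a solution.

Conversely, let $f$ be a solution, and take any order that contains $0,\dots,N+1$. For $0\le z\le N$, label $[z,z+1]$ with $e$, $f(z)$, and the bits of $z\bmod2^n$. Leave all other intervals unlabeled. On $[0,N]$, the operator $\Box$ then ranges exactly over the intervals contained in $[0,N]$, and (T1)–(T5) hold. ∎

**Theorem 8.** *The satisfiability problem for $AB\bar B\bar L$ over strongly discrete linear orders is EXPSPACE-complete. The same holds over the class of finite orders and over each of $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$.*

*Proof.* For each of the last four cases, compute $\xi_\varphi$ by Theorem 6 and test it by Proposition 3. This takes space polynomial in $|\xi_\varphi|$, that is, $2^{O(|\varphi|)}$. For the class of all strongly discrete orders, run all four tests and accept if one succeeds. In all five cases, hardness follows from Lemma 7. ∎

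## 5 Conclusions

We have reproved the EXPSPACE-completeness of $AB\bar B\bar L$ over strongly discrete linear orders by decomposing a model into independent columns and describing their existence in LTL. The translation is the same for every strongly discrete order, so finite and infinite models are distinguished only in the standard test for LTL. Reversing time gives Theorem 8 for the mirror logic $\bar AE\bar EL$.

Strong discreteness is used in Section 2.2, in the choice of the families $W_\psi$, and in Lemma 5. The argument therefore does not cover dense or arbitrary linear orders, for which we refer to [5]. It would be interesting to know whether a decomposition into columns shortens those proofs as well.
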